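# Beyond the Quadratic Barrier: Variational Inequality Estimation with Non-Smooth Links in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Lee and Xie bounded the Euclidean error of the variational inequality (VI) estimator for generalized linear models and proved its asymptotic normality in fixed dimension. We describe its error in every direction when the dimension $d$ grows with the sample size $N$, assuming the strong Minty condition only at the population level. For links with finitely many kinks, possibly non-monotone, the error consists of the classical linear term, a deterministic bias, and a remainder that is $o(N^{-1/2})$ in each direction whenever $d=o(N)$. This range is optimal. The closest earlier expansion needs three derivatives and $d\ll N^{2/3}$. For arbitrary Lipschitz links with a smooth population operator, we reach $d=o(N^{3/4}/\sqrt{\ln N})$, and $d=o(N/\ln N)$ after a vanishing jitter of the responses. A fixed-point method that never differentiates the link removes the bias for $d\le N^{1-\gamma}$, for any $\gamma>0$, given enough population smoothness.

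## 1 Introduction

A generalized linear model (GLM) can be fitted by making its residuals orthogonal to the covariates. The resulting VI estimator [2] uses no derivative of the link, which makes it attractive for clipped, rectified and non-monotone links.

Zhu, Lee and Xie [1, Theorems 4.3 and 4.7] proved that its error is $O(\sqrt{d\ln(d/\epsilon)/N})$ with probability $1-\epsilon$, and that it is asymptotically normal for fixed $d$. They assume bounded data and a strong Minty condition for both the population and the empirical operator. For a single coefficient, their bound exceeds the asymptotic standard deviation by a factor of at least $\sqrt d$. We determine how large $d$ can be before the asymptotic description fails.

**Contributions.** We first remove the empirical Minty condition and the boundedness assumptions (Theorem 4.3), by standard arguments. Our main results are finite-sample bounds on the error in each direction, for links with kinks (Theorem 4.5) and for general Lipschitz links (Theorem 4.7). They yield asymptotic normality in growing dimension, with sharp thresholds in the first case (Section 4.2). Section 5 removes the bias.

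## 2 Background and Problem Setup

Let $(x_i,y_i)_{i\le N}$ be i.i.d. copies of $(x,y)$. The vector $x\in\mathbb R^p$, $p=d+1$, includes an intercept coordinate $e_0^\top x=1$. Write $f=g^{-1}$ for the inverse link, $\beta^\star$ for the target and $\xi=y-f(x^\top\beta^\star)$ for the residual. Further notation is in Appendix A.

**Variational inequality formulation.** Define
$$V(\beta)=\mathbb E[(f(x^\top\beta)-y)x],\qquad V_N(\beta)=\frac1N\sum_{i=1}^N(f(x_i^\top\beta)-y_i)x_i .$$
Given a compact convex set $\mathcal B$, let $\hat\beta_N\in\mathcal B$ be any measurably chosen solution of
$$\langle V_N(\hat\beta_N),\beta-\hat\beta_N\rangle\ge0\quad\text{for all }\beta\in\mathcal B.\tag{VI}$$
Solutions exist by continuity. An interior solution is a root of $V_N$, so it equals the estimator of [1] under the assumptions made there.

Put $\Gamma=\mathbb E[\xi^2xx^\top]$, $J=\nabla V(\beta^\star)$ and $\Sigma=J^{-1}\Gamma J^{-1}$. We define the centered remainder $R_N$ by
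$$\hat\beta_N-\beta^\star=U_N+b_N+R_N,\qquad U_N=\frac1N\sum_i\xi_iJ^{-1}x_i,\qquad b_N=\mathbb E\hat\beta_N-\beta^\star.\tag{1}$$
Throughout,
$$\ell=\ln N,\qquad\bar p=p+\ell^3,\qquad\kappa=\bar p/N .$$

**Relation to prior work.** Classical normality results for contrasts in nonlinear models need $d^2=o(N)$ or stronger conditions [3, 4]. The closest work is by Lin et al. [5], who treat general three times differentiable Z-estimators. They obtain an expansion with a deterministic bias and remainder $N^{-1/2}(\sqrt{d/N}+d^{3/2}/N)$, up to logarithms, and remove the bias by the jackknife. Both results require $d\ll N^{2/3}$.

Limit theorems with $d$ proportional to $N$ exist for smooth linear M-estimation [6] and for Gaussian designs [7, 8]. Recent work covers regularized convex problems with non-Gaussian designs [9, 10]. Normality around the mean is thus a familiar phenomenon. We establish it for non-smooth links and discrete responses, without convexity or a penalty, and for sub-Gaussian covariates that may be dependent.

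Several of our tools are borrowed.

- Leave-one-out analysis with the Efron–Stein inequality follows El Karoui [11].
- The condition of one continuous covariate is in the spirit of Manski [12].
- The change of measure in Theorem 4.7 adapts ideas from objective perturbation [13] and adaptive data analysis [14]. Jittering of counts appears in [15].
- Removing Taylor terms with independent copies is used in [16, 17, 18], where derivatives of the functional or moment function are evaluated. We avoid derivatives through the classical polarization formula [19].

## 3 From Euclidean to Directional Error

This section is informal. The Euclidean norm of $b_N+R_N$ is generally of order $d/N$, so bounds on that norm cannot prove normality beyond $d\approx\sqrt N$. We instead study the effect of adding one observation on a contrast $a^\top\hat\beta_N$.

**Links with kinks.** One new observation moves each fitted predictor by about $\sqrt d/N$ and pushes about $\sqrt d$ of them across a kink. We must show that fitted predictors do not pile up at kinks, and that those near a kink have ordinary influence on the contrast. A volume argument gives the first fact. The second follows from a contractive recursion in the sample size.

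**General Lipschitz links.** Here $f'$ may oscillate at every scale. However, a small Gaussian component in the other responses masks the new observation, so a change of measure can replace the Taylor expansion.

| Result | Link | Range in which $a^\top R_N$ is negligible |
|---|---|---|
| [1] | Lipschitz | $d$ fixed |
| [5] | $C^3$ | $d\ll N^{2/3}$ |
| Theorem 4.5 | finitely many kinks | $d=o(N)$, optimal |
| Theorem 4.7 | Lipschitz | $d=o(N^{3/4}/\sqrt\ell)$ |
| Theorem 4.7, Gaussian noise or jitter | Lipschitz | $d=o(N/\ell)$ |

## 4 Statistical Guarantees of VI Estimators

Let $\mathbb B(s)$ be the closed ball of radius $s$ about $\beta^\star$.

**Assumption 4.1.**

1. $f$ is $L$-Lipschitz.
2. $\|\xi\|_{\psi_1}\le R$.
3. $\|u^\top x\|_{\psi_2}\le M$ for every unit vector $u$.
4. $\mathbb B(1/K)\subset\mathcal B\subset\mathbb B(K)$, and $\langle V(\beta),\beta-\beta^\star\rangle\ge\mu\|\beta-\beta^\star\|^2$ on $\mathcal B$, with $\mu>0$.

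Item 4 implies $V(\beta^\star)=0$. Positive constants $c,C$ depend only on $L,R,M,\mu,K$ and the order $m$ below.

**Remark 4.2 (Comparison of assumptions).** For fixed $d$, Assumption 4.1 is weaker than its counterpart in [1]. It also admits bounded links, for which a strong Minty condition on all of $\mathbb R^p$ is impossible. When $d$ grows we need $M$ to stay bounded, which bounded coordinates alone do not ensure.

### 4.1 Finite-sample estimation error

**Theorem 4.3 (Euclidean error).** Let Assumption 4.1 hold, let $\epsilon\in(0,1)$ and $t=\ln(5/\epsilon)$, and suppose $N\ge C(p+t)$. With probability at least $1-\epsilon$, every solution of (VI) satisfies
$$\|\hat\beta_N-\beta^\star\|\le\frac{3\sqrt{\operatorname{tr}\Gamma}+4\sqrt{\|\Gamma\|t}}{\mu\sqrt N}+C\frac{\sqrt p\,(t\ell)^{3/2}}N .$$

The directional bounds need a quantitative form of the condition in [1] that the predictor avoids the kinks.

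**Assumption 4.4 (Finitely many kinks).** There is a set $\mathcal K$ of at most $K$ points such that $f'$ exists and is $K$-Lipschitz on each component of $\mathbb R\setminus\mathcal K$. If $\mathcal K\ne\emptyset$, there is also a unit vector $v$ with $|v^\top\beta^\star|\ge1/K$ and the following property. Write $\tau=v^\top x$ and $x_\perp=x-\tau v$. Given $x_\perp$, the pair $(\tau,y)$ has a density $\pi$ with respect to $d\tau\,\nu(dy)$, for a $\sigma$-finite $\nu$, and
$$\Pi(x_\perp):=\int\sup_\tau\big[(1+|\tau|+|\xi|)^{20}\pi(\tau,y\mid x_\perp)\big]\nu(dy)\quad\text{satisfies}\quad\mathbb E\Pi^2\le K .$$

For Bernoulli, Poisson and Gaussian responses with bounded $\|\beta^\star\|$, it suffices that one covariate with a non-negligible coefficient has a bounded, exponentially decaying conditional density (Appendix B). The other covariates may be discrete.

**Theorem 4.5 (Directional error, links with kinks).** Let Assumptions 4.1 and 4.4 hold, and suppose $\kappa\le c$. Then $\|b_N\|\le C\kappa$, and for every unit vector $a$,
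$$\|a^\top R_N\|_2\le\frac{C\kappa^{1/4}}{\sqrt N}.$$
If moreover $\kappa\ell^9\le c$ and $\epsilon\in[N^{-10},1)$, then with probability at least $1-\epsilon$,
$$|a^\top R_N|\le C\kappa^{1/4}\sqrt{\frac{\ln(2/\epsilon)}N},\qquad|a^\top(\hat\beta_N-\beta^\star-b_N)|\le C\sqrt{\frac{\ln(2/\epsilon)}N}.$$

The random error of a contrast therefore carries no dimension factor. For general Lipschitz links, we place all smoothness requirements on the population operator.

**Assumption 4.6 (Population smoothness of order $m\ge1$).** $V$ is $C^{m+1}$ on $\mathbb B(1/K)$, and its derivatives of orders $1,\dots,m+1$ have operator norm at most $K$ there.

This holds for every Lipschitz link and every $m$ if one covariate with a non-negligible coefficient is independent of the rest and has a fixed Schwartz density, such as the Gaussian (Appendix B).

**Theorem 4.7 (Directional error, Lipschitz links).** Let Assumption 4.1 hold, let Assumption 4.6 hold with $m=1$, and suppose $\kappa\ell\le c$. Suppose $y=y'+sG$, where $s\in[0,1]$ and $G\sim\mathcal N(0,1)$ is independent of $(x,y')$. Then $\|b_N\|\le C\kappa$, and for every unit vector $a$,
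$$\|a^\top R_N\|_2\le C\sqrt{\frac{\kappa\ell}N}\left(1+\frac{\sqrt\kappa}{\max\{s,N^{-1/4}\}}\right).$$

The case $s=0$ imposes nothing on the response. One can always arrange $s=\sqrt\kappa$ by adding artificial noise. This leaves $V$ unchanged and alters $\Sigma$ by $O(\kappa)$.

### 4.2 Asymptotic normality of VI estimators

**Theorem 4.8 (Normality in growing dimension).** Consider a sequence of models satisfying Assumption 4.1 and $\Gamma\succeq I/K$, with fixed constants. Suppose one of the following holds:

- (a) Assumption 4.4 and $d=o(N)$;
- (b) Assumption 4.6 and $d=o(N^{3/4}/\sqrt\ell)$;
- (c) the setting of Theorem 4.7, $s\ge\sqrt\kappa$ and $d=o(N/\ell)$.

Then $\|N\operatorname{Cov}(\hat\beta_N)-\Sigma\|\to0$ and $\mathbb E\|\hat\beta_N-\beta^\star\|^2=(1+o(1))\operatorname{tr}\Sigma/N$. For any deterministic unit vectors $a=a_N$,
$$\frac{\sqrt N\,a^\top(\hat\beta_N-\beta^\star-b_N)}{\sqrt{a^\top\Sigma a}}\xrightarrow{d}\mathcal N(0,1).\tag{2}$$

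The limit law of [1] thus survives without centering for all contrasts in the hyperplane $b_N^\perp$. It survives for every contrast if $d=o(\sqrt N)$. Neither this threshold nor the one in (a) can be improved.

**Proposition 4.9 (Sharpness).** Let $x=(1,Z)$ with $Z\sim\mathcal N(0,I_d)$, and let $\beta^\star=0$.

1. Let $f(z)=z$, $y\mid x\sim\mathcal N(0,1)$ and $p/N\to\gamma\in(0,1)$. If $\mathcal B$ is a large fixed ball, then (2) fails.
2. Let $f(z)=\ln(1+e^z)$, $y\mid x\sim\mathrm{Poisson}(\ln2)$ and $\mathcal B=\mathbb B(1)$. If $p=o(N)$ and $\liminf p/\sqrt N>0$, then $e_0^\top b_N=-(\ln2+o(1))\,p/N$.

Part 1 is classical, and biases as in part 2 are known in other models [3, 5].

## 5 A Bias-Reducing VI-Based Algorithm

For $\emptyset\ne S\subset[m]$, put $c_S=(-1)^{m-|S|}|S|^m/m!$ and $\bar\theta_S=|S|^{-1}\sum_{j\in S}\theta_j$.

**Algorithm 1 (Polarized fixed-point method).** All batches are disjoint, and all but the last have size $n$.

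1. Solve (VI) on one batch. Its solution $\theta^0$ is the level-0 estimate.
2. On a second batch, form $\hat J=\sum_j[f(x_j^\top\theta^0+1/n)-f(x_j^\top\theta^0)]x_jx_j^\top$. Let $A$ be its pseudoinverse.
3. To produce a level-$k$ estimate, recursively produce $m$ level-$(k-1)$ estimates $\theta_1,\dots,\theta_m$. With $\hat V$ the empirical operator of a new batch, return
$$\bar\theta_{[m]}-A\sum_Sc_S\hat V(\bar\theta_S).$$
4. Output a level-$(m+1)$ estimate $\check\beta_N$ whose final batch contains all unused observations.

**Theorem 5.1 (Bias removal).** Let Assumptions 4.1 and 4.6 hold. Suppose $\sqrt N\le n\le cN$ and $\sigma:=\sqrt{\bar p/n}\le c$. For every unit vector $a$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon-1/N$,
$$|a^\top(\check\beta_N-\beta^\star-U_N)|\le\frac C{\sqrt\epsilon}\Big(\sigma^{m+1}+\frac\sigma{\sqrt n}+\frac{\sqrt n}N\Big).$$
In particular, suppose $\Gamma\succeq I/K$ and $d=o(N^{m/(m+1)})$. Take $n=\lceil N\varrho^{1/4}\rceil$, where $\varrho=\bar p/N^{m/(m+1)}$. Then
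$$\sqrt N\,a^\top(\check\beta_N-\beta^\star)/\sqrt{a^\top\Sigma a}\xrightarrow{d}\mathcal N(0,1).$$

## 6 Discussion

For links with kinks, the sandwich covariance remains correct throughout $d=o(N)$. The only first-order effect of dimension is a deterministic shift. Assumptions 4.4 and 4.6 are stronger than the qualitative condition that suffices for fixed $d$ in [1]. We do not claim that the ranges in Theorems 4.7 and 5.1 are optimal. In particular, we leave open whether $d=o(N)$ suffices for every Lipschitz link with discrete, unjittered responses.

## Appendix A: Notation and Standard Tools

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L^q$ norms and $\|\cdot\|_{\psi_\alpha}$ for Orlicz norms. The design matrix is $X$, and $X_I$ consists of its rows in $I$. Set $\rho=\sqrt{\bar p}/N$, so that
$$N\rho^2=\rho\sqrt{\bar p}=\kappa,\qquad N\rho\ge\ell .$$
The constant $c$ in the condition $\kappa\le c$ is chosen last. That condition also forces $N$ to be large.

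**(T1)** Let $w(x)$ be a fixed function with $|w|\le C$, and let $p+t\le n$. With probability at least $1-2e^{-t}$,
$$\Big\|\frac1n\sum_{j\le n}w(x_j)x_jx_j^\top-\mathbb E[w(x)xx^\top]\Big\|\le C\sqrt{(p+t)/n}.$$
This is Bernstein's inequality on a net of the sphere [20, §4.6].

**(T2)** Let $Y_i$ be i.i.d. centered vectors with covariance $Q$, and suppose $\|Y_i\|$ has $\psi_{2/3}$-norm at most $B$. With probability at least $1-4e^{-t}$,
$$\Big\|\sum_{i\le N}Y_i\Big\|\le\tfrac32\sqrt{N\operatorname{tr}Q}+2\sqrt{N\|Q\|t}+CB(t\ell)^{3/2}.$$
This follows from [21, Theorem 4] and the Orlicz maximal inequality.

**(T3)** Let $\mathbb E_i$ condition on the first $i$ observations. If $Z_i$ does not depend on observation $i$, then $Z-\mathbb EZ=\sum_i(\mathbb E_i-\mathbb E_{i-1})(Z-Z_i)$. Hence $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ (Efron–Stein).

**(T4)** A sum of martingale differences bounded by $b$, with total conditional variance at most $v$, has absolute value at most $C(\sqrt{vt}+bt)$ with probability at least $1-2e^{-t}$ [22].

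## Appendix B: Sufficient Conditions for the Assumptions

In both cases below, $|v^\top\beta^\star|\ge c$.

**Assumption 4.4.** Suppose $|f(0)|+\|\beta^\star\|\le C$ and the density of $\tau$ given $x_\perp$ is at most $Ce^{-c|\tau|}$. Let $y\mid x$ be Bernoulli, Poisson or unit-variance Gaussian, with mean $\lambda=f(x^\top\beta^\star)$. Its density is at most $C(1+|\lambda|)^{22}(1+|y|)^{-22}$, by Markov's inequality in the discrete cases. Moreover,
$$1+|\xi|\le(1+|\lambda|)(1+|y|),\qquad1+|\lambda|\le C(1+|\tau|)(1+|x_\perp^\top\beta^\star|).$$
Therefore $\Pi\le C(1+|x_\perp^\top\beta^\star|)^{42}$, which has bounded second moment.

**Assumption 4.6.** Let $\tau$ be independent of $x_\perp$ with a fixed Schwartz density, and put $F_k(\alpha,\lambda)=\mathbb E[f(\alpha+\lambda\tau)\tau^k]$. Up to an additive constant,
$$u^\top V(\beta)=\mathbb E\big[u^\top x_\perp\,F_0(x_\perp^\top\beta,v^\top\beta)+u^\top v\,F_1(x_\perp^\top\beta,v^\top\beta)\big].$$
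The first derivatives of $F_k$ have the form $\mathbb E[f'(\alpha+\lambda\tau)\tau^j]$. After the substitution $z=\alpha+\lambda\tau$, further derivatives fall on the density. Each derivative of positive order is therefore bounded on $\{|\lambda|\ge c/2\}$. The chain rule, Hölder's inequality and Assumption 4.1(3) then bound the derivatives of $V$ independently of $p$.

## Appendix C: Proofs for Section 4

### Proof of Theorem 4.3

Let $\varphi_h(x)=[f(x^\top\beta^\star+x^\top h)-f(x^\top\beta^\star)]x^\top h$. Then $|\varphi_h|\le L(x^\top h)^2$ and
$$|\varphi_h-\varphi_{h'}|\le L|x^\top(h-h')|\,(|x^\top h|+|x^\top h'|).$$
On the event $\|X\|^2\le CN$, both the empirical mean $\mathbb P_N\varphi_h$ and $\mathbb E\varphi_h$ are $Cs$-Lipschitz on $\{\|h\|\le s\}$. Apply Bernstein's inequality on a net of mesh $cs$, which has $e^{Cp}$ points. With probability at least $1-Ce^{-cN}$, this gives
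$$\sup_{\|h\|\le s}|\mathbb P_N\varphi_h-\mathbb E\varphi_h|\le\mu s^2/8 .$$
With probability at least $1-e^{-t}$, the bound holds for all $s=K2^{-k}\ge1/N$, $k\ge0$.

Let $h=\hat\beta_N-\beta^\star$. If $\|h\|\ge1/N$, choose such an $s$ with $s/2<\|h\|\le s$. Since $\mathbb E\varphi_h\ge\mu\|h\|^2$, (VI) gives
$$\tfrac\mu2\|h\|^2\le\mathbb P_N\varphi_h=\langle V_N(\hat\beta_N)-V_N(\beta^\star),h\rangle\le\|V_N(\beta^\star)\|\|h\|.$$
Apply (T2) to $Y_i=\xi_ix_i$, with $B=C\sqrt p$. ∎

In particular, if $\kappa\le c$, then with probability at least $1-N^{-60}$ all solutions lie in $\mathbb B(C\sqrt\kappa)$ and are roots.

### A leave-one-out reduction

Both directional theorems use
$$\|V(\beta^\star+h)-Jh\|\le C\|h\|^2.\tag{3}$$
Because $V$ is $C$-Lipschitz, (3) need only be checked for small $h$. It is immediate under Assumption 4.6, and we prove it below under Assumption 4.4. Since $V$ is a gradient field, $J$ is symmetric. The Minty condition then gives $J\succeq\mu I$.

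Fix a unit vector $a$. Let $\hat\beta^{(i)}$ be the estimator computed without observation $i$, and put
$$\delta_i=\hat\beta_N-\hat\beta^{(i)},\qquad\Delta_i=Na^\top\delta_i-\xi_ia^\top J^{-1}x_i .$$
We always have $\|\delta_i\|\le2K$ and $\|\Delta_i\|_4\le CN$. Events of probability at most $N^{-44}$ therefore contribute at most $CN^{-10}$ to their $L^2$ norms.

**Lemma C.1.** We have $\|a^\top R_N\|_2\le N^{-1/2}\max_i\|\Delta_i\|_2$. If $\kappa\le c$, (3) holds and $\mathbb E\|\delta_i\|^2\le C\rho^2$ for all $i$, then $\|b_N\|\le C\kappa$.

*Proof.* The first claim is (T3) with $Z=a^\top(\hat\beta_N-U_N)$ and $Z_i=Z-\Delta_i/N$.

For the second, let $v_i(\beta)=(f(x_i^\top\beta)-y_i)x_i$. By independence, $\mathbb Ev_i(\hat\beta^{(i)})=\mathbb EV(\hat\beta^{(i)})$. For a unit vector $u$,
$$\mathbb E|u^\top(v_i(\hat\beta_N)-v_i(\hat\beta^{(i)}))|\le L\,\mathbb E\big[|u^\top x_i|\|x_i\|\|\delta_i\|\big]\le C\kappa .$$
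Also $\mathbb E\|V(\hat\beta^{(i)})-V(\hat\beta_N)\|\le C\rho\le C\kappa$. Averaging over $i$ gives $\|\mathbb EV_N(\hat\beta_N)-\mathbb EV(\hat\beta_N)\|\le C\kappa$.

The variable $\|V_N(\hat\beta_N)\|$ has $L^2$ norm at most $CN$ and vanishes with probability at least $1-N^{-60}$. Hence $\|\mathbb EV(\hat\beta_N)\|\le C\kappa$. Conclude by (3) and $\mathbb E\|\hat\beta_N-\beta^\star\|^2\le C\kappa$. ∎

### Lemmas for Theorem 4.5

Let $f'$ denote the right derivative and $D(z)=\operatorname{dist}(z,\mathcal K)$, with $D=\infty$ if $\mathcal K=\emptyset$. For $s\in(0,1]$, define
$$\omega_s(z)=s+\min\{1,s^2/D(z)^2\}.$$
Treating the cases $D(z)>|t|$ and $D(z)\le|t|$ separately gives
$$|f'(z+t')-f'(z)|\le C\min\{1,\omega_s(z)(1+|t|/s)^2\}\qquad(|t'|\le|t|).\tag{4}$$
The remainder $e(z,t)=f(z+t)-f(z)-f'(z)t$ is bounded in absolute value by $|t|$ times the right side.

Call $W=1+|\xi|+\|x\|_\circ$ an *envelope* if $\|\cdot\|_\circ\le C\|\cdot\|$ is a fixed seminorm and $\|x\|_\circ$ has $\psi_2$-norm at most $C$.

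**Lemma C.2.** Let $W$ be an envelope and $\zeta(x,y)$ a real function on a set $\mathcal A$. If $\mathcal K\neq\emptyset$, assume that $|\zeta-\zeta'|\ge|\tau-\tau'|/(4K)$ for any two points of $\mathcal A$ with the same $(x_\perp,y)$. Then
$$\mathbb E[\omega_s(\zeta)W^{20}1_{\mathcal A}]\le Cs .$$

*Proof.* The first summand of $\omega_s$ contributes at most $Cs$. For fixed $(x_\perp,y)$, the admissible $\tau$ with $D(\zeta)\le u$ form a set of measure at most $Cu$. The layer-cake formula gives
$$\int\min\{1,s^2/D(\zeta)^2\}1_{\mathcal A}\,d\tau\le\int_0^1Cs\lambda^{-1/2}d\lambda\le Cs .$$
Since $W\le C(1+|\tau|+|\xi|)(1+\|x_\perp\|_\circ)$, the second summand contributes at most $Cs\,\mathbb E[\Pi\,(1+\|x_\perp\|_\circ)^{20}]\le Cs$. ∎

Take $\zeta=x^\top\beta^\star$. The lemma gives $\mathbb P(D(x^\top\beta^\star)\le s)\le Cs$. With $s=\|h\|$, a unit vector $u$ and $W=1+|\xi|+|u^\top x|+|x^\top h|/s$, it also gives
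$$\mathbb E|u^\top x\;e(x^\top\beta^\star,x^\top h)|\le Cs\,\mathbb E[\omega_s(x^\top\beta^\star)W^4]\le Cs^2 .$$
This proves (3), with $J=\mathbb E[f'(x^\top\beta^\star)xx^\top]$.

For a sample $\mathcal S$ of size $n\in[N-\sqrt N,N]$, write
$$V_{\mathcal S}(\beta)=\frac1N\sum_{j\in\mathcal S}(f(x_j^\top\beta)-y_j)x_j,\qquad H_{\mathcal S}(\beta)=\frac1N\sum_{j\in\mathcal S}f'(x_j^\top\beta)x_jx_j^\top .$$
Call $\mathcal S$ *regular* if the following hold, with suitably large fixed constants.

- (R1) $\max_j|\xi_j|\le C\ell$, and $\|X_I\|^2\le C(\bar p+|I|\ln(eN/|I|))$ for all $I\ne\emptyset$.
- (R2) All solutions of its VI lie in $\mathbb B(r)$, where $r=C\sqrt\kappa$.
- (R3) $\|H_{\mathcal S}(\beta)-J\|\le C\kappa^{1/4}$ on $\mathbb B(2r)$.

Integrating (R3) along segments shows that $V_{\mathcal S}$ is $\mu/2$-strongly monotone on $\mathbb B(2r)$. A regular sample thus has a unique solution $\beta$, which is a root. Its fitted predictors are $\zeta_j=x_j^\top\beta$. Call the sample *good* if in addition
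$$\sum_j\omega_j\le CN\rho,\qquad\omega_j:=\omega_\rho(\zeta_j).$$

**Lemma C.3.** Let $\mathcal K\ne\emptyset$ and $k=\lceil60\ell\rceil$. If two regular samples differ only in $(\tau_j)_{j\in I}$, with $|I|\le k$, then $\|\zeta_I'-\zeta_I\|\ge\|\tau'_I-\tau_I\|/(4K)$.

*Proof.* Let $\beta,\beta'$ be the roots and $t=\tau_I'-\tau_I$. Since $V_{\mathcal S'}(\beta')=0$,
$$NV_{\mathcal S}(\beta')=\sum_{j\in I}[f(x_j^\top\beta')-f(x_j'^\top\beta')]x_j+\sum_{j\in I}[y_j-f(x_j'^\top\beta')]t_jv .$$
By (R1), $\|X_I\|,\|X'_I\|\le C\sqrt{\bar p}$. The residual vector in the second sum has norm at most $C\ell^{3/2}+C\sqrt{\bar p}\,r\le C\sqrt{\bar p}$. Strong monotonicity therefore gives
$$\|X_I(\beta'-\beta)\|\le C\kappa(1+|v^\top\beta'|)\|t\|.$$
Now use $\zeta_I'-\zeta_I=(v^\top\beta')t+X_I(\beta'-\beta)$, together with $|v^\top\beta'|\ge1/(2K)$ and $\kappa\le c$. ∎

**Lemma C.4.** An i.i.d. sample is good with probability at least $1-N^{-50}$.

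*Proof.* For a unit vector $u$, we have $\mathbb E\exp(\|X_Iu\|^2/M^2)\le2^{|I|}$. A union bound over a $1/2$-net of the sphere and over all $I$ gives the matrix bound in (R1). The bound on $\xi_j$ follows from its exponential tail. Theorem 4.3 gives (R2).

For (R3), (T1) gives $\|H_{\mathcal S}(\beta^\star)-J\|\le C\sqrt\kappa$. Put $s=\kappa^{1/3}$. By Chernoff's bound, at most $CNs$ indices satisfy $D(x_j^\top\beta^\star)\le s$. For any $\|h\|\le2r$, at most $4r^2\|X\|^2/s^2\le CNs$ indices satisfy $|x_j^\top h|>s$. At every other index, $f'$ changes by at most $Ks$. Hence (R1) implies
$$\|H_{\mathcal S}(\beta^\star+h)-H_{\mathcal S}(\beta^\star)\|\le Cs\ln(1/s)\le C\kappa^{1/4}.$$
With large enough constants, regularity fails with probability at most $N^{-51}$. This finishes the case $\mathcal K=\emptyset$.

Otherwise, fix $s>0$ and a set $I$ with $|I|=k$. Fix all the data except $\tau_I$, and assign a kink to each $j\in I$. Consider the $\tau_I$ for which the sample is regular and each $\zeta_j$, $j\in I$, is within $s$ of its kink. By Lemma C.3, this set has diameter at most $8Ks\sqrt k$. The unit ball of $\mathbb R^k$ has volume at most $(C/k)^{k/2}$, so the set has volume at most $(Cs)^k$. Summing over assignments and using $\mathbb E\Pi\le C$,
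$$\mathbb P\big(\text{regular},\ D(\zeta_j)\le s\ \ \forall j\in I\big)\le(C_1s)^k .$$

Let $Q_s=\#\{j:D(\zeta_j)\le s\}$. On the regular event, its $k$th factorial moment is at most $(C_1Ns)^k$. Therefore
$$\mathbb P(\text{regular},\ Q_s\ge k+eC_1Ns)\le e^{-k}.$$
Take a union bound over $s\in\{1/N,2/N,\dots,1\}$. Outside an event of probability $N^{-59}$, a regular sample has $Q_s\le C(Ns+\ell)$ for all $s>0$. Then
$$\sum_j\omega_j\le N\rho+\int_0^1Q_{\rho/\sqrt\lambda}\,d\lambda\le CN\rho.\qquad∎$$

Let $\mathcal S$ be good, with root $\beta$ and $H=H_{\mathcal S}(\beta)$. Define the seminorm
$$\|q\|_{\mathcal S}=\Big(\frac1{N\rho}\sum_j\omega_j(x_j^\top H^{-1}q)^4\Big)^{1/4}\le C\sqrt{\bar p}\,\|q\| .$$
For a new independent observation $(x,y)$, put
$$W=1+|\xi|+|a^\top H^{-1}x|+\frac{|a^\top(H^{-1}-J^{-1})x|}{\kappa^{1/4}}+\frac{|x^\top(\beta-\beta^\star)|}{\sqrt\kappa}+\frac{\|x\|_{\mathcal S}}{\sqrt{\bar p}} .$$
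Conditionally on $\mathcal S$, this is an envelope. For the last term, use Minkowski's inequality and the bounded total mass of the weights $\omega_j/(N\rho)$.

**Lemma C.5 (Adding one observation).** Suppose $\mathcal S$ is good and $\mathcal S^+=\mathcal S\cup\{(x,y)\}$ is regular, with root $\beta^+=\beta+\delta$. Let $H^+=H_{\mathcal S^+}(\beta^+)$ and $d_j=f'(x_j^\top\beta^+)-f'(\zeta_j)$. Then $\|\delta\|\le C\rho W$, and
$$|Na^\top\delta-\xi a^\top J^{-1}x|\le CW^6(\kappa^{1/4}+\kappa\|a\|_{\mathcal S}),\tag{5}$$
$$|a^\top(H^+)^{-1}x|\le CW^5(1+\kappa\|a\|_{\mathcal S}),\tag{6}$$
$$\textstyle\sum_{j\in\mathcal S}|d_j|\le CN\rho W^8.\tag{7}$$

*Proof. Step 1: the Newton step.* Put $\tilde\xi=y-f(x^\top\beta)$ and $\hat\xi=y-f(x^\top\beta^+)$. Since $V_{\mathcal S^+}(\beta)=-\tilde\xi x/N$, strong monotonicity gives $\|\delta\|\le C\rho|\tilde\xi|\le C\rho W$. Consequently,
$$|\hat\xi-\tilde\xi|\le C\kappa|\tilde\xi|,\qquad|\hat\xi-\xi|\le C\sqrt\kappa\,W .$$
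Let $u=\hat\xi H^{-1}x/N$, so that $V_{\mathcal S}(\beta+\delta)=Hu$. By (R1), $|\hat\xi|\le C\sqrt{\bar p}$, and hence $\|u\|\le C\kappa\le r$. For every $q$,
$$V_{\mathcal S}(\beta+q)=Hq+\frac1N\sum_je(\zeta_j,x_j^\top q)x_j.\tag{8}$$
Taking $q=u$ and using strong monotonicity with $\|X\|^2\le CN$, we get
$$\|X(\delta-u)\|^2\le C\sum_je(\zeta_j,x_j^\top u)^2.$$

*Step 2: the total change in slopes.* Define
$$\alpha_j=1+|x_j^\top u|/\rho,\qquad\chi_j=|x_j^\top(\delta-u)|/\rho,$$
$$\vartheta_j=1+|x_j^\top\delta|/\rho,\qquad\lambda_j=\min\{1,\omega_j\vartheta_j^2\}.$$
By (4) and $\min\{1,t\}^2\le t$, Step 1 yields
$$\sum_j\chi_j^2\le C\sum_j\omega_j\alpha_j^4\le CN\rho\big(1+\hat\xi^4\|x\|_{\mathcal S}^4/\bar p^2\big)\le CN\rho W^8 .$$
Since $\vartheta_j\le2\max\{\alpha_j,\chi_j\}$, we have $\lambda_j\vartheta_j^2\le4\chi_j^2+16\omega_j\alpha_j^4$. Thus
$$\textstyle\sum_j\lambda_j\vartheta_j^2\le CN\rho W^8.\tag{9}$$
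As $|d_j|\le C\lambda_j$, this proves (7). Next, $\lambda_j\le\sqrt{\lambda_j}\,\vartheta_j\sqrt{\omega_j}$. Cauchy–Schwarz and (9) give, for every $q$,
$$\textstyle\sum_j\lambda_j(x_j^\top H^{-1}q)^2\le CN\rho W^4\|q\|_{\mathcal S}^2.\tag{10}$$

*Step 3: proof of (5).* Take $q=\delta$ in (8). By (4), Cauchy–Schwarz, (9) and (10),
$$N|a^\top(\delta-u)|\le C\rho\sum_j\lambda_j\vartheta_j|x_j^\top H^{-1}a|\le C\kappa W^6\|a\|_{\mathcal S}.$$
Step 1 also gives $|Na^\top u-\xi a^\top J^{-1}x|\le C\kappa^{1/4}W^2$.

*Step 4: proof of (6).* Let $H'=H_{\mathcal S}(\beta^+)$ and $E=H'-H=N^{-1}\sum_jd_jx_jx_j^\top$. Then
$$H'^{-1}-H^{-1}=-H^{-1}(E-EH'^{-1}E)H^{-1}.$$
For any $q_1,q_2$, both $|q_1^\top Eq_2|$ and $\|Eq_1\|\|Eq_2\|$ are at most
$$\frac CN\prod_{i=1,2}\Big(\sum_j\lambda_j(x_j^\top q_i)^2\Big)^{1/2}.$$
Hence (10) gives
$$|a^\top(H'^{-1}-H^{-1})x|\le C\rho W^4\|a\|_{\mathcal S}\|x\|_{\mathcal S}\le C\kappa W^5\|a\|_{\mathcal S}.$$
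Finally, $(H^+)^{-1}x=H'^{-1}x/(1+f'(x^\top\beta^+)x^\top H'^{-1}x/N)$. The denominator is at least $1-C\kappa\ge1/2$. ∎

**Lemma C.6 (Recursion in the sample size).** For an i.i.d. sample of size $n$, let $\Phi_n=\mathbb E[\|a\|_{\mathcal S}^4;\ \mathcal S\text{ good}]$. Then $\Phi_{N-1}\le C$.

*Proof.* For $N-\sqrt N\le n<N$, exchangeability gives
$$\Phi_{n+1}=\frac{n+1}{N\rho}\,\mathbb E\big[\omega_\rho(x^\top\beta^+)(a^\top(H^+)^{-1}x)^4;\ \mathcal S^+\text{ good}\big].$$
The event that $\mathcal S$ is not good contributes at most $C\rho^{-1}\bar p^2N^{-50}\le C$.

On its complement, use (6) and condition on $\mathcal S$. Lemma C.3 with $|I|=1$ shows that Lemma C.2 applies to $\zeta=x^\top\beta^+$ on $\mathcal A=\{\mathcal S^+\text{ regular}\}$. Therefore
$$\Phi_{n+1}\le C+C\kappa^4\Phi_n\le C+\Phi_n/2 .$$
Iterate from $n=\lceil N-\sqrt N\rceil$, where $\Phi_n\le C\bar p^2\le CN^2$. ∎

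### Proof of Theorem 4.5

Apply Lemma C.5 to the sample $\mathcal S_i$ that omits observation $i$, and call the envelope $W_i$. Conditioning on $\mathcal S_i$ and using Lemmas C.4 and C.6, we obtain
$$\|\Delta_i\|_2\le C\kappa^{1/4},\qquad\mathbb E\|\delta_i\|^2\le C\rho^2 .$$
Lemma C.1 proves the first two claims.

Now assume $\kappa\ell^9\le c$. Let $\mathcal E$ be the event on which the following hold:

- every sample omitting at most two observations is good;
- whenever an omitted observation $(x,y)$ is added back to such a sample, $W\le C\ell$ and $\max_j|x_j^\top H^{-1}x|\le C\ell\sqrt{\bar p}$.

A union bound gives $\mathbb P(\mathcal E^c)\le N^{-44}$.

Work on $\mathcal E$ and fix $i$. Let $H^+$ be the matrix of $\mathcal S_i$ at its root, and put $w_j=a^\top(H^+)^{-1}x_j$. Regard $\mathcal S_i$ as obtained by adding observation $k$ to $\mathcal S_i\setminus\{k\}$, whose matrix is $H$. Then
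$$w_k=a^\top H^{-1}x_k-a^\top(H^+)^{-1}(H^+-H)H^{-1}x_k .$$
By (7),
$$|w_k|\le C\ell+C\Big(\rho\ell\sum_j|d_j|+\kappa\Big)\max_j|w_j|\le C\ell+C\kappa\ell^9\max_j|w_j| .$$
Hence $\max_j|w_j|\le C\ell$, and so $\|a\|_{\mathcal S_i}\le C\ell$. Now (5) gives $|\Delta_i|\le C\kappa^{1/4}W_i^6$ on $\mathcal E$.

By (T3), $Na^\top R_N=\sum_i(\mathbb E_i-\mathbb E_{i-1})\Delta_i$. Split $\Delta_i=\Delta_i1_{\mathcal E}+\Delta_i1_{\mathcal E^c}$, which produces two martingales.

- The first has increments at most $C\kappa^{1/4}\ell^6$. Conditioning first on $\mathcal S_i$ shows that each conditional variance is at most $C\kappa^{1/2}$. For $t\le C\ell$, (T4) bounds it by $C\kappa^{1/4}\sqrt{Nt}$ with probability at least $1-2e^{-t}$.
- The second has second moment at most $CN^{-19}$. Its absolute value exceeds $1$ with probability at most $CN^{-19}$.

This proves the tail bound for $R_N$. Applying (T2) to the scalar $a^\top U_N$ gives the last bound. ∎

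### Proof of Theorem 4.7

*Step 1: a local inverse.* For $h>0$, let $f_h(z)=h^{-1}\int_0^hf(z+t)\,dt$. Then $|f_h-f|\le Lh$, $|f_h'|\le L$, and $f_h'$ is $2L/h$-Lipschitz. Because $x$ contains an intercept, for $\beta$ near $\beta^\star$ and small $h$,
$$\mathbb E[f_h'(x^\top\beta)xx^\top]=\frac1h\int_0^h\nabla V(\beta+te_0)\,dt=J+O(\|\beta-\beta^\star\|+h).\tag{11}$$
Take $h=N^{-2}$ and $\eta=\sqrt{\kappa\ell}$. For the full sample or a leave-one-out sample, define
$$F(\beta)=\frac1N\sum_j[f_h(x_j^\top\beta)-f_h(x_j^\top\beta^\star)]x_j,\qquad\theta=\frac1N\sum_j\xi_jx_j .$$
With probability at least $1-N^{-50}$, the covariates satisfy
$$\|X\|^2\le CN,\qquad\max_j\|x_j\|^2\le C\bar p,\qquad\sup_{\mathbb B(\eta)}\|\nabla F-J\|\le C\eta.\tag{12}$$
Indeed, the first two bounds follow as in (R1), and they make $\nabla F$ a $CN^3$-Lipschitz map. The third follows from (11) and (T1) on a net of mesh $N^{-4}$, which has $e^{Cp\ell}$ points.

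Under (12), $F$ is $\mu/2$-strongly monotone on $\mathbb B(\eta)$ and vanishes at $\beta^\star$. It therefore has a $C^1$ inverse on $\{\|q\|<\mu\eta/2\}$. The function
$$\phi(q)=a^\top(F^{-1}(q)-\beta^\star-J^{-1}q)$$
depends only on the covariates and satisfies $\|\nabla\phi\|\le C\eta$.

*Step 2: adding one observation.* Let $F,\theta,\phi$ refer to the sample without $i$. Let $\mathcal E$ be the event that (12) holds, $\|x_i\|^2\le C\bar p$, and $\hat\beta_N,\hat\beta^{(i)}$ are roots in $\mathbb B(C\sqrt\kappa)$. Then $\mathbb P(\mathcal E^c)\le N^{-44}$. Put $\hat\xi=y_i-f(x_i^\top\hat\beta_N)$. On $\mathcal E$,
$$F(\hat\beta^{(i)})=\theta+O(h),\qquad F(\hat\beta_N)=\theta+\hat\xi x_i/N+O(h).$$
All these points have norm at most $C\sqrt\kappa<\mu\eta/2$. Hence $\|\delta_i\|\le C\rho(|\hat\xi|+1)$.

Set $W=1+|\xi_i|+\kappa^{-1/2}|x_i^\top(\hat\beta^{(i)}-\beta^\star)|$. Then $|\hat\xi-\xi_i|\le C\sqrt\kappa W+C\kappa(|\hat\xi|+1)$, and so
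$$|\hat\xi|\le CW,\qquad|\hat\xi-\xi_i|\le C\sqrt\kappa\,W.$$
By independence, $\|W1_{\mathcal E}\|_{\psi_1}\le C$. Lemma C.1 now gives $\|b_N\|\le C\kappa$. Moreover, on $\mathcal E$,
$$\Delta_i=(\hat\xi-\xi_i)a^\top J^{-1}x_i+\int_0^{\hat\xi}T_t\,dt+O(1/N),\qquad T_t=x_i^\top\nabla\phi(\theta+tx_i/N).\tag{13}$$
Extend $\nabla\phi$ by zero outside its domain. Set $T_t=0$ if (12) fails or $\|x_i\|^2>C\bar p$.

*Step 3: change of measure.* Suppose $s>0$. Since $x_i$ is independent of $\nabla\phi(\theta)$,
$$\mathbb P(|T_0|>u)\le2e^{-cu^2/\eta^2}.$$
Condition on all covariates and all $y_j'$. Then $\theta$ is Gaussian with covariance $s^2N^{-2}\sum_{j\ne i}x_jx_j^\top$. Under (12) this covariance is at least $cs^2I/N$, because $LN^{-1}\sum_{j\ne i}x_jx_j^\top\succeq\nabla F\succeq\mu I/2$.

The likelihood ratio of $\theta+tx_i/N$ relative to $\theta$ therefore has second moment at most $\exp(Ct^2\kappa/s^2)$. Cauchy–Schwarz gives
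$$\mathbb P(|T_t|>u)\le2\exp(Ct^2\kappa/s^2-cu^2/\eta^2),$$
and hence $\|T_t\|_4\le C\eta(1+|t|\sqrt\kappa/s)$. By the Minkowski and Hölder inequalities, the integral in (13), restricted to $\mathcal E$, has $L^2$ norm at most
$$\int_{\mathbb R}\|T_t\|_4\,\mathbb P(\mathcal E,\ CW\ge|t|)^{1/4}dt\le C\eta(1+\sqrt\kappa/s).$$
The other terms in (13) contribute $C\sqrt\kappa$. Lemma C.1 proves the theorem for $s\ge N^{-1/4}$.

*Step 4: smaller $s$.* For the analysis only, add independent $\mathcal N(0,s_0^2)$ noise to the responses, with $s_0=N^{-1/4}$. This preserves $V$ and the assumptions, after enlarging $R$. Let $Z$ and $Z'$ be the values of $a^\top(\hat\beta_N-\beta^\star-U_N)$ before and after the change.

Now build $\phi$ from the full sample. Outside an event of probability $N^{-44}$, we have $Z=\phi(\theta)+O(h)$ and $Z'=\phi(\theta')+O(h)$. Thus
$$\|Z-Z'\|_2\le C\eta s_0\sqrt{p/N}\le C\eta N^{-1/2}\sqrt\kappa/s_0 .$$
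Step 3 bounds the standard deviation of $Z'$. The triangle inequality gives the required bound for $Z$. ∎

### Proof of Theorem 4.8

In each case, $\sup_{\|a\|=1}\sqrt N\|a^\top R_N\|_2\to0$. Also $\operatorname{Cov}(U_N)=\Sigma/N$, $cI\preceq\Sigma\preceq CI$ and $\|b_N\|^2\le C\kappa^2=o(p/N)$. The moment statements follow from (1). The variables $\xi_ia^\top J^{-1}x_i$ have bounded third absolute moments, so the Lyapunov and Slutsky theorems give (2). ∎

### Proof of Proposition 4.9

*Part 1.* The least squares estimator has squared norm tending to $\gamma/(1-\gamma)$ in probability. It therefore equals $\hat\beta_N$ with probability tending to one. Given $X$, a slope coefficient is centered Gaussian with variance $1/Q$, where $Q\sim\chi^2_{N-p+1}$. Its rescaled limit is $\mathcal N(0,1/(1-\gamma))$, whereas $\Sigma=I$.

*Part 2.* The Minty condition holds because $f'$ is positive and bounded below on bounded intervals. We have $J=I/2$ and $U_N=2N^{-1}\sum_i\xi_ix_i$. Conditioning on the $\xi_i$ shows that $\|U_N\|^2=(4\ln2+o_p(1))p/N$. Theorem 4.5 gives $\|\hat\beta_N-U_N\|=o_p(\sqrt\kappa)$, and here $\kappa\sim p/N$.

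With $\zeta_i=x_i^\top\hat\beta_N$ and bars denoting sample means, the intercept equation reads
$$\tfrac12\bar x^\top\hat\beta_N+\frac1N\sum_i\ln\cosh(\zeta_i/2)=\bar\xi .$$
We have $\|\bar x-e_0\|=O_p(\sqrt\kappa)$, and conditioning on $X$ gives $(\bar x-e_0)^\top U_N=O_p(\sqrt p/N)$. Hence $\bar x^\top\hat\beta_N=e_0^\top\hat\beta_N+o_p(\kappa)$.

Next, $\ln\cosh(t/2)=t^2/8+O(t^2\min\{1,t^2\})$. Split the indices at $|\zeta_i|=\kappa^{1/3}$ and use (R1), as in Lemma C.4. The error terms then average to $o_p(\kappa)$. By (T1), $N^{-1}\sum_i\zeta_i^2=(1+o_p(1))\|\hat\beta_N\|^2$. Therefore
$$e_0^\top\hat\beta_N=2\bar\xi-(\ln2+o_p(1))p/N .$$
Theorem 4.5 also gives $e_0^\top\hat\beta_N=2\bar\xi+e_0^\top b_N+o_p(N^{-1/2})$. Comparing the two expansions proves the claim. ∎

## Appendix D: Proofs for Section 5

### Proof of Theorem 5.1

By Theorem 4.3, (11) with $h=1/n$, and (T1), the first two batches satisfy
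$$\|\theta^0-\beta^\star\|\le C\sigma,\qquad\|A-J^{-1}\|\le C\sigma$$
with probability at least $1-1/N$. Condition on such batches. The $m$ inputs of each update are then i.i.d. and independent of its batch.

For a random vector $h$, put $|h|_*=\sup_{\|a\|=1}\|a^\top h\|_2$. The Marcinkiewicz–Zygmund inequality, applied to each coordinate, bounds the $L^{2m+2}$ norm of $\|\hat V(\beta)-V(\beta)\|$ by $C\sigma(1+\|\beta-\beta^\star\|)$. Since $V$ is Lipschitz, induction over the levels shows that every estimate $\theta$ satisfies
$$\mathbb E\|\theta-\beta^\star\|^{2m+2}\le C\sigma^{2m+2}.\tag{14}$$

Assumption 4.6 and the Lipschitz property of $V$ give, for all $h$,
$$V(\beta^\star+h)=Jh+\sum_{k=2}^mB_k[h,\dots,h]+O(\|h\|^{m+1}),$$
with symmetric multilinear maps $B_k$ of norm at most $C$. For any symmetric $k$-linear $B$ with $0\le k\le m$,
$$\sum_Sc_SB[\bar h_S,\dots,\bar h_S]=\binom mk^{-1}\sum_{j_1<\dots<j_k}B[h_{j_1},\dots,h_{j_k}].\tag{15}$$
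To see this, write $|S|^mB[\bar h_S,\dots,\bar h_S]$ as the sum of $B[h_{j_1},\dots,h_{j_k}]$ over $(j_1,\dots,j_m)\in S^m$. Inclusion–exclusion retains exactly the permutations of $[m]$. The case $k=0$ says that $\sum_Sc_S=1$.

Consider one update with input errors $h_1,\dots,h_m$ and output error $h^+$. By (15), $h^++A\hat V(\beta^\star)$ is a linear combination, with bounded coefficients, of boundedly many terms of four kinds.

1. The term $(I-AJ)\bar h_{[m]}$ has $|\cdot|_*$ norm at most $C\sigma|h_1|_*$.
2. A term $AB_k[h_{j_1},\dots,h_{j_k}]$ has $k\ge2$ distinct indices. Conditioning on all arguments but one and using (14) bounds it by $C\sigma^{k-1}|h_1|_*$.
3. The Taylor remainders are bounded by $C\sigma^{m+1}$, by (14).
4. The term $A[\hat V(\bar\theta_S)-V(\bar\theta_S)-\hat V(\beta^\star)]$ is centered given the inputs. Its conditional variance in each direction is at most $C\|\bar h_S\|^2/n$, so it is bounded by $C\sigma/\sqrt n$.

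Therefore
$$|h^++A\hat V(\beta^\star)|_*\le C\big(\sigma|h_1|_*+\sigma^{m+1}+\sigma/\sqrt n\big).\tag{16}$$
Since $|A\hat V(\beta^\star)|_*\le C/\sqrt n$ and the initial error is at most $C\sigma$, a level-$m$ error satisfies $|h|_*\le C(\sigma^{m+1}+n^{-1/2})$. Applying (16) to the final batch gives
$$|\check\beta_N-\beta^\star+J^{-1}\hat V(\beta^\star)|_*\le C(\sigma^{m+1}+\sigma/\sqrt n).$$
That batch omits $(2+m+\dots+m^m)n$ observations. Unconditionally, then, $|U_N+J^{-1}\hat V(\beta^\star)|_*\le C\sqrt n/N$. Chebyshev's inequality proves the finite-sample bound.

For the stated choice of $n$,
$$\sqrt N\sigma^{m+1}\le\varrho^{3(m+1)/8},\qquad\sigma\sqrt{N/n}\le\varrho^{1/4},\qquad n/N\to0 .$$
Since $\varrho\to0$, we get $\sqrt N\,a^\top(\check\beta_N-\beta^\star-U_N)\to0$ in probability. The central limit theorem for $a^\top U_N$ completes the proof. ∎
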